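\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C_H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\title{\bf Masked Inverse Dynamics Preserves Unstable Modes\\ at the Minimal Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that works from a learned representation cannot correct an unstable mode that the representation hides. Toso, LeCun, Anderson, and Bounou proved that a linear encoder of a linear system keeps every direction reachable in $H$ steps if the $H$ actions can be recovered exactly from the first and last latent states. Exact recovery is impossible once the action sequence has more entries than the latent state. We show that, in this regime, every minimizer of their objective can discard the unstable mode. Omitting the last few actions from the loss removes this failure. Under white excitation, every near-minimizer then keeps all $r$ unstable and marginal modes, for every latent dimension $d\ge r$. A horizon of order $r^2q/(1-\beta)$ suffices, where $q$ is the number of stable modes and $\beta$ is their spectral radius, and this order is necessary for a loss margin of $1/2$. We also treat nonlinear systems near an equilibrium, with arbitrary measurable encoders and decoders. There, excess loss $\eps$ gives recovery of the unstable coordinates with error $O(\eps^\kappa)$, and we determine the critical exponent $\kappa$. For smooth models, the trained action decoder is itself an exponentially stabilizing feedback law.
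\end{abstract}

\section{Introduction}

A balancing robot stays upright only if its controller can sense the directions in which errors grow. When the controller receives a learned encoding of camera images, the training objective decides whether those directions remain visible.

Joint-embedding predictive architectures (JEPAs) learn such encodings without reconstructing observations. \citet{toso2026} showed that latent prediction with an anti-collapse regularizer can lose the unstable modes. They proposed the endpoint inverse-dynamics loss (EP-IDM), in which a decoder recovers all $H$ actions of a window from its two encoded endpoints. Their main theorem says that zero loss makes the encoder injective on the $H$-step reachable subspace.

That theorem assumes a linear plant, an affine encoder and decoder, and zero loss. With $m$ inputs, $n$ states, and $d$ latent coordinates, zero loss requires $mH\le\min\{d,n\}$. For a controllable single-input system with $d<n$, such a horizon is too short to reach any unstable eigenvector (Section~\ref{sec:failure}). We remove the zero-loss requirement and the upper bound on the horizon, and then the linearity assumptions.

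\begin{itemize}
\item \textbf{EP-IDM can force collapse.} There is an open set of systems with one unstable mode for which every minimizer of prediction plus EP-IDM discards that mode, even with $d=n-1$ and arbitrarily long horizons (Lemma~\ref{lem:collapse}).

\item \textbf{Masking preserves unstable modes.} If the last actions are left out of the loss, each discarded unstable direction costs almost one unit of loss relative to an $r$-dimensional encoder (Theorem~\ref{thm:main}). The required horizon is free of condition numbers and has optimal order (Theorem~\ref{thm:lower}).

\item \textbf{Nonlinear plants and encoders.} Near an equilibrium, small excess loss implies recovery of the unstable coordinates for every measurable encoder, with a sharp H\"older exponent (Theorem~\ref{thm:nonlinear}). This holds for both the masked and the original loss.

\item \textbf{The decoder stabilizes.} For smooth models, asking the decoder for the first action toward the equilibrium gives a stabilizing static latent feedback (Theorem~\ref{thm:control}).
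\end{itemize}

\section{Related Work}

\noindent\textbf{Inverse dynamics in world models.} Our starting point is Theorem~1 of \citet{toso2026}. One-step inverse dynamics was used against collapse by \citet{ivashkov2026}, and \citet{li2026} bound the increase of that loss when a feature is deleted. \citet{frandsen2020} and \citet{mhammedi2020} recover linear latent dynamics from rich observations by predicting actions. The latter work uses the Gaussian conditional mean of the inputs, as we do, but assumes a stable linear plant and recovers the whole state. Predicting only the first action from two distant observations is the multi-step inverse method of \citet{efroni2022} and \citet{lamb2022}, developed to remove exogenous noise in models with finitely many controllable states. Our mask interpolates between that loss and EP-IDM. What we add is that it separates unstable from stable modes, although both are controllable.

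\medskip
\noindent\textbf{Latent feedback stabilization.} \citet{toso2025} stabilize a linear system through its left unstable subspace, which is also our benchmark encoder. The closest guarantee at small latent dimension is due to \citet{lutkus2026}. They prove that global minimizers of a multi-step \emph{state}-reconstruction loss yield a stabilizing latent controller when $d\ge r$. Their plant and autoencoder are linear, and the full state is the regression target. We reach the same dimension with actions as the only reconstruction target, and we allow nonlinear plants, sensors, and encoders. The parity obstruction in their Proposition~3.5 is an ingredient of Lemma~\ref{lem:collapse}. Goal-conditioned inverse models have been used as policies \citep{nguyen2026}, and stabilization by minimum-energy feedback is classical \citep{kleinman1974}. Theorem~\ref{thm:control} links the two for a jointly learned, compressed representation.

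\section{Setup}

\noindent\textbf{World model and objective.} The plant is $x_{t+1}=f(x_t,a_t)$, $y_t=g(x_t)$, with $x_t\in\R^n$ and $a_t\in\R^m$. A model consists of an encoder $z_t=E(y_t)\in\R^d$, a predictor $P$, and a decoder $D(z_0,z_H)=(\hat a_0,\dots,\hat a_{H-1})$. For $0\le\ell<H$, define
\[
\cL_{\rm pred}=\frac1H\sum_{t=0}^{H-1}\E\|P(z_t,a_t)-z_{t+1}\|^2,
\qquad
\cL_\ell=\sum_{t=0}^{H-\ell-1}\E\|\hat a_t-a_t\|^2 .
\]
Thus $\cL_0$ is $H$ times the EP-IDM loss. In the \emph{masked} loss $\cL_\ell$, the last $\ell$ actions are applied to the plant but are not scored. For a weight $\lambda>0$, training minimizes
\begin{equation}\label{eq:objective}
\cL_{\rm pred}+\lambda\cL_\ell .
\end{equation}

\noindent\textbf{Linear setting.} Until Section~\ref{sec:nonlinear}, $f(x,a)=Ax+Ba$, $g(x)=Cx$, and $E,P,D$ are affine. Let $F$ be the linear part of $E\circ g$. We write $\ba\in\R^{mH}$ for the stacked actions, $\cC=[A^{H-1}B\ \cdots\ B]$, and $\mathcal R_H=\operatorname{range}\cC$.

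\medskip
\noindent\textbf{Unstable modes.} We call an eigenvalue unstable if its modulus is at least one, so marginal modes are included. Let $\Phi$ be the corresponding real generalized eigenspace, $r=\dim\Phi\ge1$, and $q=n-r$. Choose coordinates $(Ux,Sx)\in\R^r\times\R^q$ with
\[
UA=A_uU,\qquad SA=A_sS,\qquad \ker S=\Phi .
\]
Put $B_u=UB$ and $B_s=SB$, and let $\beta<1$ be the spectral radius of $A_s$ (zero if $q=0$). Our target is $\ker F\cap\Phi=\{0\}$, which requires $d\ge r$. It makes $(A,F)$ detectable, so a stabilizable plant can be stabilized from the latent states \citep[Lemma~1]{toso2026}.

\medskip
\noindent\textbf{Two benchmarks.} Let $\cL_\ell^\star$ be the least loss of an affine decoder that sees $(x_0,x_H)$. Let $\cL_\ell^U$ be the least loss of one that sees only $(Ux_0,Ux_H)$.

\begin{assumption}\label{ass:linear}
The pair $(A,B)$ is stabilizable and $x_0$ has finite second moments. The vector $\ba$ is centered, has identity covariance, and is uncorrelated with $x_0$.
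\end{assumption}

Gaussian actions and independent random signs both qualify.

\section{Endpoint Reconstruction Does Not Guarantee Stabilization}\label{sec:failure}

We first extend the zero-loss theorem to positive loss. We then show that its conclusion can fail for all minimizers when the encoder compresses.

\subsection{The Cost of a Reachable Direction}

\begin{lemma}\label{lem:reachable}
Let $(x_0,\ba)$ have any law with finite second moments. Suppose that the residual of $\ba$ after affine regression on $x_0$ has covariance $\Omega\succ0$. Then every affine model satisfies
\[
\cL_0\ge\cL_0^\star+\lambda_{\min}(\Omega)\dim(\ker F\cap\mathcal R_H),
\qquad
\cL_0\ge\lambda_{\min}(\Omega)\,(mH-\rank F\cC).
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. Theorem~1 of \citet{toso2026} is the case $\cL_0=0$. Indeed, reweighting the data by a positive density makes the second moments finite without changing null sets, and their open-support hypothesis then gives $\Omega\succ0$.

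The case $\cL_0=0$ is restrictive. Let $m=1$, let $(A,B)$ be controllable, and let $d<n$, so that zero loss forces $H<n$. An eigenvector $p(A)B$ with $\deg p<H$ and eigenvalue $\mu$ would give $(A-\mu I)p(A)B=0$. This contradicts the independence of $B,\dots,A^{n-1}B$. Hence $\Phi\not\subseteq\mathcal R_H$ whenever zero loss is possible.

\subsection{Forced Collapse Under Compression}

\begin{lemma}\label{lem:collapse}
Let Assumption~\ref{ass:linear} hold with $(A,B)$ controllable, $C$ injective, and $\Cov x_0\succ0$. Suppose that $A$ has one simple real eigenvalue larger than one, and that its other eigenvalues are stable and non-real. For every even $d$ with $2\le d<n$ and every $H\ge d$, the objective \eqref{eq:objective} with $\ell=0$ has a minimizer, and every minimizer satisfies $\Phi\subseteq\ker F$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reachable}, the objective is at least $\lambda(mH-d)$. The real Schur form of $A_s^\top$ gives a matrix $F$ of rank $d$ with $FA=A_zF$ for some $A_z$. This encoder has an exact predictor. The pair $(A_z,FB)$ is controllable, so $\rank F\cC=d$. The decoder $(F\cC)^+(z_H-A_z^Hz_0)$ returns an orthogonal projection of $\ba$ of rank $d$, and the bound is attained.

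Every minimizer therefore has $\rank F=d$ and $\cL_{\rm pred}=0$. Since $(x_0,a_0)$ has positive definite covariance, exact prediction implies that $\ker F$ is $A$-invariant. Its dimension $n-d$ is odd, so it contains a real eigenvector. Any such vector spans $\Phi$.
\end{proof}

\citet[Theorem~2]{toso2026} show that the dominant eigenspace of the Gramian $\cC\cC^\top$ approaches $\Phi$. This does not prevent the collapse, because the decoder can rescale. A stable and an unstable coordinate each explain exactly one unit of action variance, whatever their sizes.

\section{Preserving Unstable Directions Through Masking}\label{sec:mask}

The two kinds of modes differ in \emph{which} actions they explain. A stable mode at time $H$ reflects recent actions. A strictly unstable mode is dominated by the earliest ones, and a marginal mode is spread over the window. Masking the end of the window thus removes the reward for stable modes and keeps almost all of the reward for the others.

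\subsection{Preservation at the Minimal Dimension}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:linear} hold, let $0<\eps<1$, and suppose that
\begin{equation}\label{eq:horizon}
\ell\ge\frac{3\,(q+\log(9/\eps))}{1-\beta},
\qquad
H\ge\frac{90\,r^2\ell}{\eps}.
\end{equation}
Then $\cL_\ell^U\le\cL_\ell^\star+\eps/2$, and every affine model with $\ker F\cap\Phi\ne\{0\}$, of any latent dimension, satisfies
\begin{equation}\label{eq:margin}
\cL_\ell\ge\cL_\ell^U+(1-\eps)\dim(\ker F\cap\Phi).
\end{equation}
In particular, let $C$ be injective and $d\ge r$. If the objective \eqref{eq:objective} exceeds its infimum by less than $\lambda(1-\eps)$, then $\ker F\cap\Phi=\{0\}$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Unit-circle eigenvalues and Jordan blocks are allowed. Condition \eqref{eq:horizon} does not involve $B$, $C$, the law of $x_0$, the eigenvectors of $A$, or the sizes of the unstable eigenvalues. A weakly actuated unstable mode is therefore protected as well as a strongly actuated one. On the systems of Lemma~\ref{lem:collapse}, a single latent coordinate now suffices.

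\subsection{Optimality of the Horizon}

\begin{theorem}\label{thm:lower}
Fix $r,q\ge1$, $\beta\in[0,1)$, and $0\le\ell<H$. Suppose that $\ker F\cap\Phi\neq\{0\}$ implies $\cL_\ell\ge\cL^U_\ell+1/2$, for all affine models and all systems and data satisfying Assumption~\ref{ass:linear} with these values of $r,q,\beta$. Then
\[
\ell>\frac{q}{16(1-\beta)},\qquad H>\frac{r^2\ell}{25}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\eps=1/2$, both conditions in \eqref{eq:horizon} are thus necessary up to absolute constants, and the shortest horizon that guarantees this margin is $\Theta\bigl(r^2q/(1-\beta)\bigr)$.

\section{Nonlinear Systems and Encoders}\label{sec:nonlinear}

We now let $E$ and $D$ be arbitrary Borel maps and excite a nonlinear plant near its equilibrium.

\begin{assumption}\label{ass:nonlinear}
The maps $f,g$ are $C^1$ with at most polynomial growth, and $f(0,0)=0$. The linearization $(A,B)$ is controllable and $C=\partial g(0)$ is injective. The data are
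\[
x_0=\sigma\xi,\qquad a_t=\sigma\gamma^te_t,
\]
where $\xi\sim\mathcal N(0,\Sigma)$ and $e_t\sim\mathcal N(0,I)$ are all independent, $\Sigma\succ0$, $\sigma>0$, and $\beta<\gamma\le1$. If $A$ has an eigenvalue on the unit circle, we require $\gamma<1$.
\end{assumption}

In this section, the $t$-th term of $\cL_\ell$ is divided by the action variance $(\sigma\gamma^t)^2$. The benchmarks $\cL_\ell^\star,\cL_\ell^U$ are those of the linear pair $(A/\gamma,B/\gamma)$ under Assumption~\ref{ass:linear}. We study models with
\begin{equation}\label{eq:excess}
\cL_\ell\le\cL_\ell^\star+\eps .
\end{equation}
This level can be reached with few latent coordinates.

\begin{lemma}\label{lem:attain}
Under Assumption~\ref{ass:nonlinear}, there is a constant $c$ such that the following holds for $0<\eps\le1/2$ and $H\ge c\log(1/\eps)$. Some affine model, independent of $\sigma$, has objective at most $\lambda(\cL_\ell^\star+\eps/2)$ for all small $\sigma$. One can take $d=n$ for every $\ell$, and $d=r$ for $\ell=\lfloor H/2\rfloor$.
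\end{lemma}

In any class containing this model, every model within $\lambda\eps/2$ of the infimum of \eqref{eq:objective} satisfies \eqref{eq:excess}.

\subsection{Recovery of the Unstable Coordinates}

Write $\mmse(Y\mid Z)=\E\|Y-\E[Y\mid Z]\|^2$, and set
\[
G=\sum_{t\ge0}\gamma^{2t}A_u^{-t-1}B_uB_u^\top(A_u^{-t-1})^\top,\qquad
\nu=\lambda_{\max}(G^{-1}U\Sigma U^\top),\qquad
\kappa_\star=\frac1{1+\nu}.
\]
The number $\nu$ compares the initial spread of the unstable coordinates with the spread that the actions can cancel. Let $\bar x_H$ be the endpoint of the linearized plant on the same data, and let $\bar\Pi=\Cov(\bar x_H\mid x_0)$.

\begin{theorem}\label{thm:nonlinear}
Let Assumption~\ref{ass:nonlinear} hold and let $0<\kappa<\kappa_\star$. There is $c=c(A,B,\Sigma,\gamma,\kappa)$ with the following property. For $0<\eps\le1/2$, $H\ge c\log(1/\eps)$, and $0\le\ell\le H/2$, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, all Borel maps $E,D$ satisfying \eqref{eq:excess} obey
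\begin{equation}\label{eq:recover}
\mmse(Ux_0\mid z_0)\le c\,\sigma^2\eps^\kappa .
\end{equation}
For the unmasked loss $\ell=0$, the whole state is preserved, in the sense that
\begin{equation}\label{eq:whole}
\mmse\bigl(\bar\Pi^{-1/2}\bar x_H\mid E(g(\bar x_H))\bigr)\le c\,\eps^\kappa .
\end{equation}
If $f$ is linear, every $\sigma>0$ is allowed. For every linear $f$ with $\gamma=1$ and $g(x)=x$, the assertion about \eqref{eq:recover} is false for each $\kappa>\kappa_\star$.
\end{theorem}

Lemma~\ref{lem:attain} and Theorem~\ref{thm:nonlinear} are proved in Appendix~\ref{app:nonlinear}. Neither $c$ nor $\sigma_0$ depends on the model or on $d$, and $c$ does not depend on $H$. The exponent is below one because a nonlinear encoder can merge two distant initial states and let the decoder separate them using $z_H$.

\subsection{The Decoder as a Controller}

Let $z_{\rm g}=E(g(0))$ encode the equilibrium, and consider the feedback
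\begin{equation}\label{eq:feedback}
a_t=[D(z_t,z_{\rm g})]_0-[D(z_{\rm g},z_{\rm g})]_0 ,
\end{equation}
where $[\cdot]_0$ selects the first action. A mean-square loss says nothing about the values of a Borel map at a single goal, so some regularity is needed. Put $h(x,x')=[D(E(g(x)),E(g(x')))]_0$. For a nondecreasing function $\omega$ with $\omega(0+)=0$, call a model \emph{$\omega$-smooth} if $h$ is $C^1$ on the unit ball and $\|\partial h(v)-\partial h(0)\|\le\omega(\|v\|)$ there. A fixed smooth network with bounded weights is $\omega$-smooth for a single $\omega$.

\begin{theorem}\label{thm:control}
Under Assumption~\ref{ass:nonlinear}, there are $\eps_0>0$ and $H_0$, depending only on $(A,B,\Sigma,\gamma)$, with the following property. For all $H\ge H_0$, $\ell\le H/2$, and $\omega$, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every $\omega$-smooth model with $\cL_\ell\le\cL^\star_\ell+\eps_0$, the feedback \eqref{eq:feedback} makes the origin of the plant locally exponentially stable.

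For linear $f,g$ and affine models, every $\sigma>0$ is allowed, stabilizability can replace controllability, and the stability is global.
\end{theorem}

The proof is in Appendix~\ref{app:control}. With Lemma~\ref{lem:attain}, it shows that masked training yields a stabilizing controller from $r$ latent coordinates. The controller uses neither $(A,B)$ nor the predictor.

\section{Conclusion and Future Work}

Under compression, reconstructing every action can force an encoder to drop its unstable modes. Scoring only the earlier actions preserves them at the smallest possible dimension, with a horizon of optimal order. Near an equilibrium, inverse dynamics also gives recovery and stabilization for nonlinear models.

Our results concern population losses and noise-free plants, and the theorems use open-loop excitation. For nonlinear plants they are local, and we do not estimate $\sigma_0$. Finite samples, closed-loop data, and the endpoint $\kappa=\kappa_\star$ are left open. We have not tested the mask experimentally.

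\appendix
\section{Appendix}

Appendix~\ref{app:support} collects four supporting lemmas. Appendices~\ref{app:main} and~\ref{app:lower} treat the linear results, and Appendices~\ref{app:nonlinear} and~\ref{app:control} treat the nonlinear ones.

\medskip
\noindent\textbf{Notation.} We write $P_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $(\cdot)^+$ for the pseudoinverse. On $\R^{mH}$, $M$ is the projector onto the first $H-\ell$ actions and $T=I-M$. The row spaces of $\cC$, $F\cC$, $U\cC$, and $S\cC$ are $\cV$, $\cV_F$, $\cU$, and $\cS$, so $\cV=\cU+\cS$. We often index an action sequence backward, by $j=H-1-t$. Then $T$ keeps the entries with $j<\ell$. Finally,
\[
\eta=\|MP_{\cS}\|_{\rm F},\qquad \tau=\|TP_{\cU}\|_{\rm F}.
\]

\subsection{Supporting Lemmas}\label{app:support}

\begin{lemma}\label{lem:formula}
In the setting of Lemma~\ref{lem:reachable}, let $P_F$ project onto the row space of $F\cC\Omega^{1/2}$. Then $\cL_\ell\ge\|M\Omega^{1/2}(I-P_F)\|_{\rm F}^2$, and $\cL_\ell^\star$ equals this bound for $F=I$. Under Assumption~\ref{ass:linear}, the bound is $\tr M(I-P_{\cV_F})$. In that case it is attained if $\ker F$ is $A$-invariant or $x_0=0$.
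\end{lemma}

\begin{proof}
Write $\ba$ as an affine function of $x_0$ plus $\Omega^{1/2}\be$, where $\be$ is centered, has identity covariance, and is uncorrelated with $x_0$. Giving $x_0$ to the decoder cannot increase its least loss. The affine functions of $(x_0,Fx_H)$ are the affine functions of $(x_0,P_F\be)$, so the least-squares residual is $M\Omega^{1/2}(I-P_F)\be$. Under Assumption~\ref{ass:linear}, the optimal estimate is $P_{\cV_F}\ba=(F\cC)^+(Fx_H-FA^Hx_0)$. In both stated cases this is an affine function of $(z_0,z_H)$.
\end{proof}

The next proof uses the standard device of dividing by a Blaschke product.

\begin{lemma}\label{lem:stable}
We have $\eta\le\exp\bigl(q-(1-\beta)\ell/3\bigr)$.
\end{lemma}

\begin{proof}
Assume $q\ge1$, since otherwise $\eta=0$. An element of $\cS$ consists of the first $H$ terms of a sequence $s_j=B_s^\top(A_s^\top)^jv$. If $\mu_1,\dots,\mu_q$ are the eigenvalues of $A_s$, then
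\[
\sum_{j\ge0}s_jz^j=\frac{p(z)}{\prod_i(1-\mu_iz)}=b(z)k(z),\qquad
b(z)=\prod_i\frac{z-\bar\mu_i}{1-\mu_iz},\qquad k(z)=\frac{p(z)}{\prod_i(z-\bar\mu_i)},
\]
where $p$ is a vector polynomial of degree less than $q$. Put $\rho=(2+\beta)/(1+2\beta)$, so that $\rho>1$ and $\beta\rho<1$. The identity
$|z-\bar\mu|^2-|1-\mu z|^2=(|z|^2-1)(1-|\mu|^2)$
shows that $|b|=1$ on $|z|=1$. On $|z|=\rho$, it bounds the $i$-th factor of $b$ by
\[
\frac{\rho-|\mu_i|}{1-|\mu_i|\rho}\le\frac{\rho-\beta}{1-\beta\rho}=2 .
\]
The Laurent series of $k$ on $|z|>\beta$ has only negative powers, so its mean square on $|z|=\rho$ is at most that on $|z|=1$. Parseval's identity gives
$\sum_j\rho^{2j}\|s_j\|^2\le4^q\sum_j\|s_j\|^2$.
The terms with $j\ge\ell$ therefore carry at most a fraction $4^q\rho^{-2\ell}$ of the energy. Deleting those with $j\ge H$ cannot raise this fraction. Summing over an orthonormal basis of $\cS$ gives $\eta^2\le q4^q\rho^{-2\ell}$. Finally, $q4^q\le e^{2q}$ and $1/\rho\le1-(1-\beta)/3$.
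\end{proof}

The following is a discrete trace analogue of the Tur\'an-type endpoint inequalities of \citet{kos2008} and \citet{erdelyi2016}. We give a direct proof.

\begin{lemma}\label{lem:unstable}
If $(A,B)$ is stabilizable, $H\ge20r$, and $\ell\le H/2$, then $\tau^2\le10r^2\ell/H$.
\end{lemma}

\begin{proof}
Let $G_j=\sum_{t=1}^jA_u^{-t}B_uB_u^\top(A_u^{-t})^\top$. Stabilizability makes $(A_u,B_u)$ controllable, so $\varphi(j)=\log\det G_j$ is finite for $j\ge r$. The space $\cU$ is the row space of
\[
J=A_u^{-H}U\cC=[A_u^{-1}B_u\ \cdots\ A_u^{-H}B_u],
\]
so $P_{\cU}=J^\top G_H^{-1}J$. Using $1-x\le-\log x$ on eigenvalues, we get
\begin{equation}\label{eq:tau}
\tau^2=\tr\bigl(I-G_H^{-1}G_{H-\ell}\bigr)\le\varphi(H)-\varphi(H-\ell).
\end{equation}
Since $A_uG_{j+1}A_u^\top=G_j+B_uB_u^\top$, we have
\[
\varphi(j+1)-\varphi(j)=\log\det(I+B_u^\top G_j^{-1}B_u)-2\log|\det A_u| .
\]
This is nonincreasing in $j$, so $\varphi$ is concave.

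Let $N=\lfloor H/(2r)\rfloor$ and $Y=A_u^{-N}$. The eigenvalues $\mu_1,\dots,\mu_r$ of $Y$ lie in the closed unit disk. Newton interpolation and the Cayley--Hamilton theorem give
\[
Y^j=\sum_{i=0}^{\min\{j,r-1\}}h_{j-i}(\mu_1,\dots,\mu_{i+1})\prod_{k=1}^i(Y-\mu_kI),
\]
where the complete homogeneous polynomial $h_{j-i}$ has $\binom ji$ monomials. Hence $Y^j$ is a combination of $I,Y,\dots,Y^{r-1}$ whose coefficients have absolute sum at most $\sum_i\binom ji2^i\le3^j$. Since $G_{kN}=\sum_{i<k}Y^iG_N(Y^i)^\top$, every vector $v$ satisfies
\[
\|G_N^{1/2}(Y^j)^\top v\|\le3^j\max_{i<r}\|G_N^{1/2}(Y^i)^\top v\|\le3^j(v^\top G_{rN}v)^{1/2}.
\]
Squaring and summing over $j<2r$ gives $G_{2rN}\preceq9^{2r}G_{rN}$. Thus $\varphi(2rN)-\varphi(rN)\le2r^2\log9$. We have $rN\le H-\ell$, $2rN\le H$, and $rN\ge0.45H$. By concavity,
\[
\varphi(H)-\varphi(H-\ell)\le\frac{\ell}{rN}\,2r^2\log9\le\frac{10r^2\ell}{H}.\qedhere
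\]
\end{proof}

The last lemma limits how much one noisy measurement can repair an arbitrary encoding. Its first step is a two-point side-information argument in the style of \citet{forney1972}.

\begin{lemma}\label{lem:mmse}
Let $(X,Y)$ be centered and jointly Gaussian, with $X\in\R^n$, $\Cov X\preceq\bar\nu I$, and $\E\|Y\|^2\le n(1+\bar\nu)$, where $\bar\nu>0$. Let $Z$ be any random vector, and let $N\sim\mathcal N(0,I_n)$ be independent of $(X,Y,Z)$. For $0<\kappa<1/(1+\bar\nu)$,
\[
\mmse(Y\mid Z)\le c(n,\bar\nu,\kappa)\,\mmse(Y\mid Z,X+N)^\kappa .
\]
\end{lemma}

\begin{proof}
Given $Z$, draw two independent copies $(X_\pm,Y_\pm)$ from the conditional law of $(X,Y)$. Realize $(X,Y)$ by choosing one of them with an independent fair sign. Put $\Delta_X=(X_+-X_-)/2$ and $\Delta_Y=(Y_+-Y_-)/2$. Then $\mmse(Y\mid Z)=2\E\|\Delta_Y\|^2$.

Let $\phi$ be the standard normal density. The least mean-square error for a fair sign observed at amplitude $s\ge0$ in standard Gaussian noise is
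\[
\psi(s)=\int\frac{2\phi(y-s)\phi(y+s)}{\phi(y-s)+\phi(y+s)}\,dy
=e^{-s^2/2}\int\frac{\phi(y)}{\cosh(sy)}\,dy .
\]
Restricting the last integral to $|y|\le1/(1+s)$ for the lower bound, we find
\begin{equation}\label{eq:psi}
\frac{e^{-s^2/2}}{4(1+s)}\le\psi(s)\le e^{-s^2/2}.
\end{equation}
Revealing both copies leaves only the sign unknown, so
$\mmse(Y\mid Z,X+N)\ge\E[\|\Delta_Y\|^2\psi(\|\Delta_X\|)]$.
With $\theta=\kappa/(1-\kappa)<1/\bar\nu$, H\"older's inequality gives
\[
\E\|\Delta_Y\|^2\le\mmse(Y\mid Z,X+N)^\kappa\,
\bigl(\E[\|\Delta_Y\|^2\psi(\|\Delta_X\|)^{-\theta}]\bigr)^{1-\kappa}.
\]
Choose $p>1$ and $b$ with $p\theta<b<1/\bar\nu$. By \eqref{eq:psi}, $\psi(s)^{-p\theta}\le c\,e^{bs^2/2}$. Both $X_+$ and $-X_-$ have the law of $X$, so convexity gives
\[
\E e^{b\|\Delta_X\|^2/2}\le\E e^{b\|X\|^2/2}\le(1-b\bar\nu)^{-n/2}.
\]
Likewise, each moment of $\|\Delta_Y\|$ of order at least one is at most that of $\|Y\|$. A second use of H\"older's inequality bounds the last factor in terms of $n,\bar\nu,\kappa$.
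\end{proof}

\subsection{Proofs of Lemma~\ref{lem:reachable} and Theorem~\ref{thm:main}}\label{app:main}

For Lemma~\ref{lem:reachable}, Lemma~\ref{lem:formula} gives $\cL_0\ge\tr\Omega(I-P_F)$ and $\cL_0-\cL_0^\star\ge\tr\Omega(P_I-P_F)$. The projector $I-P_F$ has rank $mH-\rank F\cC$. The projector $P_I-P_F$ has rank $\rank\cC-\rank F\cC=\dim(\ker F\cap\mathcal R_H)$. Both claims follow.

We turn to Theorem~\ref{thm:main}. Put $\delta=\tau+2\eta$. By \eqref{eq:horizon} and Lemmas~\ref{lem:stable} and~\ref{lem:unstable}, $\eta\le\eps/9$ and $\tau^2\le\eps/9$, so $\delta^2\le\eps/3$. Splitting $I=T+M$ gives
\begin{equation}\label{eq:angle}
\|P_{\cU}P_{\cS}\|_{\rm F}\le\tau+\eta .
\end{equation}

\noindent\textbf{The stable modes add little.} Let the columns of $Y$ be an orthonormal basis of $\cS$, and put $Z=(I-P_{\cU})Y$. By \eqref{eq:angle}, $Z^\top Z\succeq(1-\delta^2)I$. Therefore
\[
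P_{\cV}-P_{\cU}=Z(Z^\top Z)^{-1}Z^\top\preceq\frac{ZZ^\top}{1-\delta^2}.
\]
Also $\|MZ\|_{\rm F}\le\|MY\|_{\rm F}+\|P_{\cU}Y\|_{\rm F}\le\delta$. Since $\ker U$ is invariant, Lemma~\ref{lem:formula} yields
\begin{equation}\label{eq:gap}
\cL_\ell^U-\cL_\ell^\star=\tr M(P_{\cV}-P_{\cU})\le\frac{\delta^2}{1-\delta^2}.
\end{equation}
This used only $\delta<1$, and it is trivial if $\cS=\{0\}$. Here the right side is at most $\eps/2$.

\medskip
\noindent\textbf{Each unstable direction is costly.} Since $H\ge n$ and $(A,B)$ is stabilizable, $\Phi\subseteq\mathcal R_H$. The matrix $\cC$ maps $\cV$ bijectively onto $\mathcal R_H$. Hence
\[
\mathcal W=\{w\in\cV:\cC w\in\ker F\cap\Phi\}
\]
has dimension $k=\dim(\ker F\cap\Phi)$. It is orthogonal to $\cV_F$ and to $\cS$, because $F\cC w=0$ and $S\cC w=0$. Each $w\in\mathcal W$ is thus $(I-P_{\cS})u$ for some $u\in\cU$, and $\|w\|\le\|u\|$. By \eqref{eq:angle},
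\[
\|Mw\|^2\ge\|Mu\|^2-2\|u\|\,\|MP_{\cS}u\|
\ge\bigl(1-\tau^2-2\eta(\tau+\eta)\bigr)\|u\|^2\ge(1-\delta^2)\|w\|^2 .
\]
Since $P_{\cV}-P_{\cV_F}\succeq P_{\mathcal W}$, Lemma~\ref{lem:formula} gives $\cL_\ell\ge\cL_\ell^\star+(1-\eps/3)k$. Together with \eqref{eq:gap} and $k\ge1$, this proves \eqref{eq:margin}.

Finally, let $C$ be injective and $d\ge r$. The encoder $UC^+y$, padded with zeros, has an exact predictor and attains the objective value $\lambda\cL_\ell^U$. By \eqref{eq:margin}, a model with $k\ge1$ exceeds this value by at least $\lambda(1-\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $C=I$ and $x_0=0$, so that the bound in Lemma~\ref{lem:formula} is attained for every $F$.

\medskip
\noindent\textbf{The mask must be long.} Let $A=\operatorname{diag}(I_r,A_s)$ and $B=\operatorname{diag}(I_r,b_s)$, where $A_s$ is a Jordan block with eigenvalue $\beta$ and $(A_s,b_s)$ is a controllable single-input pair. Let $\ker F$ be the first coordinate axis. The spaces $\cU$ and $\cS$ use different inputs, so the best decoder has
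\begin{equation}\label{eq:difference}
\cL_\ell-\cL_\ell^U=\frac{H-\ell}{H}-\tr MP_{\cS}.
\end{equation}
The space $\cS$ contains the sequence
\[
s_j=\sum_{i\le\min\{j,q-1\}}\binom ji(1-\beta)^i\beta^{j-i}
=\Pr\bigl(\operatorname{Bin}(j,1-\beta)<q\bigr),
\]
and $\tr MP_{\cS}\ge\|Ms\|^2/\|s\|^2$. Suppose that $\ell\le q/(16(1-\beta))$. Markov's inequality gives $3/4\le s_j\le1$ for $j\le4\ell$. If $H\ge4\ell$, then $\|Ms\|^2>\|Ts\|^2$: this is clear for $\ell=0$, and otherwise $\|Ms\|^2\ge27\ell/16>\ell$. If $H<4\ell$, then $\tr MP_{\cS}\ge\frac9{16}(H-\ell)/H$. In both cases \eqref{eq:difference} is less than $1/2$, a contradiction. In particular, $\ell\ge1$.

\medskip
\noindent\textbf{The window must be longer.} Let $A_u$ be a Jordan block with eigenvalue one, controllable from a single input, and let $A_s=\beta I$ and $B_s=0$. Then $\cV=\cU$ consists of the polynomial sequences of degree less than $r$. It contains the Fej\'er kernel
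\[
p_j=\Bigl(\frac{\sin r\theta_j}{r\sin\theta_j}\Bigr)^2,\qquad \theta_j=\arcsin\sqrt{j/H},\qquad p_0=1,
\]
which is a polynomial of degree $r-1$ in $\sin^2\theta_j$. Let $\ker F$ be spanned by the nonzero vector $\cC p\in\Phi$. Then $\cV_F=\cV\cap p^\perp$, and the best decoder has $\cL_\ell-\cL_\ell^U=\|Mp\|^2/\|p\|^2$.

Put $h=H/r^2$. We have $p_j\le h/j$ for $j\ge1$, so $\|Mp\|^2\le2h^2/\ell$. For $j\le h$, we have $r\theta_j\le\pi/2$ and hence $p_j\ge(2/\pi)^2$. There are at least $h$ such indices in $\{0,\dots,H-1\}$. Consequently
\[
\frac12\le\frac{\|Mp\|^2}{\|p\|^2}\le\frac{\pi^4h}{8\ell},
\]
which gives $H\ge4r^2\ell/\pi^4>r^2\ell/25$. \qed

\subsection{Proofs of Lemma~\ref{lem:attain} and Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

From now on, $(A,B)$ and all derived objects refer to the rescaled pair $(A/\gamma,B/\gamma)$. It has the same matrices $U,S$ and no eigenvalue on the unit circle. Moreover, $G_j\to G$ exponentially fast. Assume $H\ge n$, stack the $e_t$ into $\be$, and put
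\[
x'=A^H\xi+\cC\be=\frac{\bar x_H}{\sigma\gamma^H},\qquad
\Psi_\star(\xi,x')=M\cC^+(x'-A^H\xi)=MP_{\cV}\be .
\]
By Gaussianity, $\Psi_\star=\E[M\be\mid\xi,x']$, and its mean-square error is $\cL^\star_\ell$. Set
\[
\Pi_H=\cC\cC^\top,\qquad Q_H=(A^H)^\top\Pi_H^{-1}A^H,\qquad K_H=-(A^{H-1}B)^\top\Pi_H^{-1}A^H .
\]
Thus $K_H$ is the coefficient of $\xi$ in $[\Psi_\star]_0$. Let $V_H$ have block rows $A_u^{-H}U$ and $S$. The diagonal blocks of $V_H\Pi_HV_H^\top$ converge to $G$ and to the positive definite Gramian of $(A_s,B_s)$. The off-diagonal block $\sum_{j<H}A_u^{j-H}B_u(A_s^jB_s)^\top$ tends to zero. Also $V_HA^H\to\binom U0$ and $V_HA^{H-1}B\to\binom{A_u^{-1}B_u}{0}$. Therefore
\begin{equation}\label{eq:limits}
Q_H\to U^\top G^{-1}U,\qquad K_H\to K_\infty:=-B_u^\top A_u^{-\top}G^{-1}U .
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{lem:attain}.} Take $E(y)=FC^+(y-g(0))$ with $F=I$ or $F=U$. Use the exact predictor and the optimal decoder of the linearized plant, neither of which depends on $\sigma$. As $\sigma\to0$, each $z_t/\sigma$ converges pointwise to its linearized counterpart. Both $f$ and $g-g(0)$ are bounded in norm by $c(\|v\|+\|v\|^p)$ for some $c,p\ge1$. Hence, for $\sigma\le1$, $z_t/\sigma$ is dominated by a polynomial in $\|(\xi,\be)\|$. By dominated convergence, the objective tends to $\lambda\cL_\ell^\star$ for $F=I$ and to $\lambda\cL_\ell^U$ for $F=U$. For $\ell=\lfloor H/2\rfloor$, Lemma~\ref{lem:stable} and the equality in \eqref{eq:tau} show that $\eta$ and $\tau$ decay exponentially in $H$. Now apply \eqref{eq:gap}. \qed

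\medskip
A model defines a map $\Psi$ whose $t$-th block is
\[
[\Psi(v,v')]_t=\frac{[D(E(g(\sigma v)),E(g(\sigma\gamma^Hv')))]_t}{\sigma\gamma^t}\qquad(t<H-\ell),
\]
and whose other blocks vanish. Since $\Psi$ may be discontinuous, we compare the nonlinear and linearized plants in total variation. Let $\chi$ be the nearest-point projection onto the ball of radius $R$ in $\R^{mH}$.

\begin{lemma}\label{lem:transfer}
Fix $H\ge n$, $\ell$, and $\eps>0$. For every sufficiently large $R$, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every Borel model satisfying \eqref{eq:excess} obeys
\begin{equation}\label{eq:transfer}
\E\|\chi\Psi(\xi,x')-\Psi_\star(\xi,x')\|^2\le2\eps .
\end{equation}
For linear $f$, this holds for every $\sigma$ with $\chi$ replaced by the identity.
\end{lemma}

\begin{proof}
The linear case is the orthogonality property of conditional expectation. In general, put
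\[
\be^\sigma=\be+\cC^+\Bigl(\frac{x_H}{\sigma\gamma^H}-x'\Bigr).
\]
Since $\cC$ is onto, $x_H/(\sigma\gamma^H)=A^H\xi+\cC\be^\sigma$. Since $f$ is $C^1$, the map $\Theta_\sigma:\zeta=(\xi,\be)\mapsto(\xi,\be^\sigma)$ tends to the identity in $C^1$ on every ball $\mathcal B$. For small $\sigma$ it is injective on $\mathcal B$. If $p$ is the density of $\zeta$, then $p(\Theta_\sigma\zeta)|\det\partial\Theta_\sigma(\zeta)|/p(\zeta)\to1$ uniformly on $\mathcal B$. A change of variables gives, uniformly over Borel sets $O$,
\[
\Pr(\Theta_\sigma\zeta\in O)\le\Pr(\zeta\notin\mathcal B)+(1+o(1))\Pr(\zeta\in O).
\]
So the total variation distance $\Delta_\sigma$ between the laws of $\Theta_\sigma\zeta$ and $\zeta$ tends to zero.

The function $\|\chi\Psi(\xi,A^H\xi+\cC\be)-\chi M\be\|^2$ of $\zeta$ takes values in $[0,4R^2]$. Replacing $\be$ by $\be^\sigma$ changes its mean by at most $4R^2\Delta_\sigma$. Since $\chi$ is $1$-Lipschitz, the triangle inequality gives
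\[
\|\chi\Psi(\xi,x')-M\be\|_{L^2}
\le\sqrt{\cL_\ell}+2R\sqrt{\Delta_\sigma}
+\|\chi M\be^\sigma-\chi M\be\|_{L^2}+\|\chi M\be-M\be\|_{L^2}.
\]
The last three terms do not depend on the model. The final one is small for large $R$. For fixed $R$, the other two tend to zero with $\sigma$. The square of the left side is then at most $\cL^\star_\ell+2\eps$, and orthogonality gives \eqref{eq:transfer}.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:recover}.} Identify $\cV$ isometrically with $\R^n$, and put $X=\cC^+A^H\xi$ and $N=P_{\cV}\be$. Then $N$ is standard Gaussian and independent of $\xi$, and $x'=\cC(X+N)$. Fix $\bar\nu>\nu$ with $\kappa<1/(1+\bar\nu)$. By \eqref{eq:limits}, $\Lambda=\Cov X$ satisfies $\|\Lambda\|=\lambda_{\max}(\Sigma Q_H)\le\bar\nu$ for large $H$.

The vector $M(X+N)-\chi\Psi(\xi,x')$ is a function of $(z_0,X+N)$, and it differs from $MX$ by $\Psi_\star-\chi\Psi$. Hence $\mmse(MX\mid z_0,X+N)\le2\eps$. Lemma~\ref{lem:mmse} gives $\mmse(MX\mid z_0)\le c\eps^\kappa$. With $J$ as in Lemma~\ref{lem:unstable}, $U\xi=JX=JMX+JTX$, so
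\[
\mmse(U\xi\mid z_0)\le2\|G\|\mmse(MX\mid z_0)+2n\bar\nu\,\|G-G_{H-\ell}\| .
\]
Since $\ell\le H/2$, the last term is at most $\eps$ when $H\ge c\log(1/\eps)$ and $c$ is large. This proves \eqref{eq:recover}.

\medskip
\noindent\textbf{Proof of \eqref{eq:whole}.} Let $\ell=0$, $Y=X+N$, and $Z=E(g(\bar x_H))$, which is a function of $Y$. The estimate $X+\chi\Psi(\xi,x')$ shows that $\mmse(Y\mid Z,\xi)\le2\eps$. Since $\xi-\E[\xi\mid X]$ is independent of $(X,Y)$, also $\mmse(Y\mid Z,X)\le2\eps$.

Put $\Gamma=(\Lambda(I+\Lambda)^{-1})^{1/2}$. Given $Y$, the law of $X$ is $\mathcal N(\Gamma^2Y,\Gamma^2)$. We may therefore realize $X=\Gamma(\Gamma Y+N')$, with $N'$ standard Gaussian and independent of $Y$. Then $\mmse(Y\mid Z,\Gamma Y+N')\le2\eps$ and $\Cov(\Gamma Y)=\Lambda$. Lemma~\ref{lem:mmse}, applied to $(\Gamma Y,Y)$, gives $\mmse(Y\mid Z)\le c\eps^\kappa$. Finally, $Y=\cC^+x'$ is an isometric image of $\Pi_H^{-1/2}x'=\bar\Pi^{-1/2}\bar x_H$.

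\medskip
\noindent\textbf{Sharpness of the exponent.} Let $f$ be linear, $g(x)=x$, and $\gamma=1$. By scaling, take $\sigma=1$. Let $v$ be a unit eigenvector of $G^{-1/2}U\Sigma U^\top G^{-1/2}$ for the eigenvalue $\nu$. Put
\[
w=U^\top G^{-1/2}v,\qquad p=\Sigma w/\nu,\qquad s=w^\top\xi .
\]
Then $s\sim\mathcal N(0,\nu)$ is independent of $\xi-sp$. Also $w^\top p=1$ and $Up=G^{1/2}v$, so $p^\top Q_Hp\to1$ by \eqref{eq:limits}.

For $L>0$, let $\mathcal K=\{x:L\le|w^\top x|\le L+1\}$. Define $E(x)=x+(|w^\top x|-w^\top x)p$ on $\mathcal K$ and $E(x)=x$ elsewhere. This encoder maps $\mathcal K$ into itself, where it loses exactly the sign of $w^\top x$. Therefore
\[
\mmse(U\xi\mid z_0)=\|Up\|^2\mu_L,\qquad
\mu_L:=\E[s^2\mathbf 1_{\xi\in\mathcal K}]=e^{-L^2/(2\nu)+o(L^2)}\quad(L\to\infty).
\]
Let the decoder return $\E[\Psi_\star\mid z_0,x']$ if $z_H\notin\mathcal K$, in which case $z_H=x'$, and zero otherwise. With $\psi$ as in \eqref{eq:psi},
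\[
\cL_\ell-\cL_\ell^\star\le
(p^\top Q_Hp)\,\E\Bigl[s^2\psi\bigl(|s|\sqrt{p^\top Q_Hp}\bigr)\mathbf 1_{\xi\in\mathcal K}\Bigr]
+\E\bigl[\|\Psi_\star\|^2\mathbf 1_{x'\in\mathcal K}\bigr].
\]
Fix $L$ and let $H\to\infty$. The variance of $w^\top x'$ diverges and $\E\|\Psi_\star\|^4\le n(n+2)$, so the second term tends to zero. By \eqref{eq:psi}, condition \eqref{eq:excess} holds with $\eps_L=2e^{-L^2/2}\mu_L$ for all large $H$. Since $\eps_L\to0$ and $\mu_L=\eps_L^{\kappa_\star+o(1)}$ as $L\to\infty$, no constant $c$ works in \eqref{eq:recover} for $\kappa>\kappa_\star$. \qed

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}

We keep the rescaled notation. The Gramian satisfies $A_uGA_u^\top=G+B_uB_u^\top$, which gives the classical identity
\[
A_u-B_uB_u^\top A_u^{-\top}G^{-1}=GA_u^{-\top}G^{-1}.
\]
In the coordinates $(Ux,Sx)$, the matrix $A+BK_\infty$ is block triangular with the Schur stable diagonal blocks $GA_u^{-\top}G^{-1}$ and $A_s$. Choose $\varrho>0$ such that $A+BK$ is Schur stable whenever $\|K-K_\infty\|\le2\varrho$. By \eqref{eq:limits}, there are $H_0\ge n$ and $b$ with $\|K_H-K_\infty\|\le\varrho$ and $\|\Sigma^{-1}+Q_H\|\le b$ for $H\ge H_0$. Set $\eps_0=\varrho^2/(25b)$.

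Fix $H,\ell,\omega$. Choose $R'$ with $\Pr(\|(\xi,x')\|\le R')\ge3/4$. Apply Lemma~\ref{lem:transfer} with $\eps=\eps_0$ and a large $R>\|\Psi_\star\|R'+3\sqrt{\eps_0}$, where $\|\Psi_\star\|$ is the operator norm. By Markov's inequality, with probability at least $1/2$,
\[
\|(\xi,x')\|\le R'\qquad\text{and}\qquad\|\chi\Psi(\xi,x')-\Psi_\star(\xi,x')\|\le\sqrt{8\eps_0}.
\]
On this event $\|\chi\Psi\|<R$, so $\chi\Psi=\Psi$. Let $K$ and $K'$ be the two partial derivatives of $h$ at $(0,0)$. If $\sigma R'\le1$, then on the same event
\[
\bigl\|[\Psi(\xi,x')]_0-h(0,0)/\sigma-K\xi-\gamma^HK'x'\bigr\|\le R'\omega(\sigma R').
\]
Decrease $\sigma_0$ so that the right side is at most $(3-\sqrt8)\sqrt{\eps_0}$. The Gaussian vector
\[
W=h(0,0)/\sigma+K\xi+\gamma^HK'x'-[\Psi_\star(\xi,x')]_0
\]
then satisfies $\Pr(\|W\|\le3\sqrt{\eps_0})\ge1/2$. A Gaussian density with standard deviation $s$ is at most $1/(s\sqrt{2\pi})$. Hence $\operatorname{Var}(u^\top W)\le25\eps_0$ for every unit vector $u$. On the other hand, $\Cov(\xi\mid x')=(\Sigma^{-1}+Q_H)^{-1}$, so
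\[
\operatorname{Var}(u^\top W)\ge\operatorname{Var}(u^\top W\mid x')\ge\|(K-K_H)^\top u\|^2/b .
\]
Thus $\|K-K_H\|\le\varrho$, and $A+BK$ is Schur stable. The feedback \eqref{eq:feedback} is $a_t=h(x_t,0)-h(0,0)$. The closed-loop map is $C^1$ near the origin, fixes it, and has Jacobian $\gamma(A+BK)$ there. This gives local exponential stability.

For linear $f,g$ and an affine model, there is no clipping and no Taylor remainder. The argument then applies to every $\sigma$, and the closed loop is linear.

It remains to treat a linear plant that is only stabilizable. Let $\mathcal R$ be its reachable subspace. Write $\xi=\xi_1+\xi_2$, where $\xi_2$ is the conditional mean of $\xi$ given its class modulo $\mathcal R$. Then $\xi_1$ is a nondegenerate Gaussian on $\mathcal R$, independent of $\xi_2$. The reconstruction residual is affine, so setting $\xi_2=0$ cannot increase the loss. The controllable subsystem on $\mathcal R$ has the same space $\cV$, hence the same $\cL_\ell^\star$. Applying the preceding argument to it shows that $A+BK$ is Schur stable on the invariant subspace $\mathcal R$. On $\R^n/\mathcal R$, it induces the same map as $A$, which is Schur stable by stabilizability. \qed

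\end{document}
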